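# A Short Analysis of the DL-1 Yarowsky Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

DL-1 is a variant of the Yarowsky bootstrapping algorithm in which an instance is classified by averaging the predictions of its features. The main theorem of (Haffari and Sarkar 2007) says that DL-1 minimizes an upper bound on a quadratic form of cross entropy. The original proof combines an inequality between the two objectives, a case analysis of the labeling step, and a Lagrange multiplier computation for the training step. We derive the whole theorem from one identity, the decomposition of a sum of squares about its mean, applied once on each side of the instance–feature graph. The identity also gives the exact gain of each training step, from which we obtain a polynomial bound on the number of iterations.

## 1 Introduction

A bootstrapping algorithm starts from a few labeled instances and alternates between training a classifier and using it to label the rest of the data. A well-known example is the algorithm of (Yarowsky 1995). The study of its variants as alternating minimization began with (Abney 2004), where DL-1 is defined under the name DL-1-VS. An error in that analysis of DL-1 was pointed out in (Haffari and Sarkar 2007), which supplied a suitable objective function by replacing the KL-divergence with the squared Euclidean distance. Their Theorem 2 states that DL-1 minimizes this objective, and that the objective bounds the corresponding cross entropy of the classifier from above.

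In this paper we give a simpler proof of that theorem. Section 2 defines the algorithm and the objective. Section 3 contains the proof, which uses no calculus and no outside result, and then compares it with the original, the only earlier proof known to us. Section 4 goes beyond the theorem by bounding the number of iterations. Nothing in Section 3 depends on it.

The identity we use is the classical parallel-axis identity, and both of our applications of it are familiar from other settings. One justifies the centroid step of $k$-means (Lloyd 1982), and is extended to Bregman distances in (Banerjee et al. 2005). The other is the ambiguity decomposition for ensembles (Krogh and Vedelsby 1995). The description of DL-1 training as averaging over a bipartite graph is in Section 4 of (Haffari and Sarkar 2007), and the graph view is developed further in (Whitney and Sarkar 2012). Our contribution is to observe that these two decompositions account for the entire theorem.

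## 2 The DL-1 Algorithm

There are $L\ge 2$ labels, a finite set $X$ of instances and a finite set $F$ of features. We write $F_x$ for the features of instance $x$ and $X_f$ for the instances that have feature $f$. All these sets are nonempty. The pairs $(x,f)$ with $f\in F_x$ form the edge set $E$ of a bipartite graph. Some instances, called *seeds*, have given labels that never change.

The state of instance $x$ is a distribution $\phi_x$ over the labels. It is the point mass $e_j$ when $x$ has label $j$, and the uniform distribution $u$ when $x$ is unlabeled. The parameters of the classifier are distributions $\theta_f$, one for each feature. Each node of the graph has an average over its neighbors:

$$\mu_f=\frac1{|X_f|}\sum_{x\in X_f}\phi_x,\qquad \pi_x=\frac1{|F_x|}\sum_{f\in F_x}\theta_f. \tag{1}$$

DL-1, shown in Algorithm 1, trains with the first average and predicts with the second.

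---

**Algorithm 1** DL-1

1: give the seeds their labels, and set $\phi_x\leftarrow u$ for every other $x$
2: **repeat**
3: $\quad$ *Training:* $\theta_f\leftarrow\mu_f$ for every $f\in F$
4: $\quad$ *Labeling:* **for** every non-seed $x$ **do**
5: $\qquad$ choose $\hat y\in\arg\max_j\pi_x(j)$
6: $\qquad$ **if** $x$ is already labeled or $\pi_x(\hat y)>1/L$ **then** $\phi_x\leftarrow e_{\hat y}$
7: **until** the labeling step leaves $\phi$ unchanged

---

Line 3 is usually written with counts. Let $\Lambda_f$ and $V_f$ be the labeled and unlabeled members of $X_f$, and let $\Lambda_{fj}$ be those with label $j$. The $j$th coordinate of line 3 then reads

$$\theta_{fj}=\frac{|\Lambda_{fj}|+\frac1L|V_f|}{|\Lambda_f|+|V_f|}, \tag{2}$$

which is update rule (7) of (Haffari and Sarkar 2007).

### 2.1 The Objective Function

The quadratic cross entropy of two distributions is

$$H(p\parallel q)=\|p-q\|^2-\|p\|^2=\|q\|^2-2\,p\cdot q, \tag{3}$$

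where $\|\cdot\|$ is the Euclidean norm. Comparing each instance with its prediction, or with each of its features separately, gives the two objectives

$$l(\phi,\theta)=\sum_{x\in X}H(\phi_x\parallel\pi_x),\qquad K(\phi,\theta)=\sum_{(x,f)\in E}H(\phi_x\parallel\theta_f).$$

In (Haffari and Sarkar 2007) these three functions are written $H_{t^2}$, $l_{t^2}$ and $K_{t^2}$.

## 3 Analysis of the Algorithm

We need only the following standard fact.

**Lemma 1** *If the vectors $a_1,\dots,a_n$ have mean $\bar a$, then for every vector $b$,*

$$\sum_i\|a_i-b\|^2=\sum_i\Big(\|a_i-\bar a\|^2+\|\bar a-b\|^2\Big).$$

**Proof** Expand the square of $(a_i-\bar a)+(\bar a-b)$. The cross terms cancel because $\sum_i(a_i-\bar a)=0$. ∎

As in (Haffari and Sarkar 2007), minimization in the theorem below means alternating minimization. Parts (a) and (b) spell this out.

**Theorem 2** (Haffari and Sarkar 2007) *DL-1 minimizes $K$, and $K$ bounds $l$, in the following sense.*

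*(a) For fixed $\phi$, the training step returns the unique minimizer of $K$ over $\theta$.*

*(b) For fixed $\theta$, the labeling step returns a minimizer of $K$ over all choices of distributions $\phi_x$ for the non-seeds, however ties are broken.*

*(c) If every instance has $m$ features, then $l(\phi,\theta)\le\frac1mK(\phi,\theta)$ for all $\phi$ and $\theta$.*

**Proof** By (3), $K=\sum_E\|\phi_x-\theta_f\|^2-\sum_E\|\phi_x\|^2$. Group the edges in the first sum either by feature or by instance. In each group apply Lemma 1, with $b$ the distribution at the common node and $a_i$ the distributions at its neighbors. The means are those in (1), so the two groupings give

$$K(\phi,\theta)=\sum_{(x,f)\in E}H(\phi_x\parallel\mu_f)+\sum_{(x,f)\in E}\|\theta_f-\mu_f\|^2, \tag{4}$$

$$K(\phi,\theta)=\sum_{(x,f)\in E}H(\phi_x\parallel\pi_x)+\sum_{(x,f)\in E}\|\theta_f-\pi_x\|^2. \tag{5}$$

In (4), only the last sum involves $\theta$, and it vanishes exactly when $\theta=\mu$. This is (a).

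In (5), $\phi_x$ occurs only through the term $-2|F_x|\,\phi_x\cdot\pi_x$. No distribution makes $\phi_x\cdot\pi_x$ larger than $\pi_x(\hat y)$. Line 6 attains this value, since it chooses $e_{\hat y}$, or keeps $u$ only when $u\cdot\pi_x=1/L\ge\pi_x(\hat y)$. This is (b).

If every instance has $m$ features, the first sum in (5) equals $m\,l(\phi,\theta)$, and the second is nonnegative. This is (c). ∎

In particular, no step of DL-1 increases $K$. When the algorithm stops, $K$ cannot be lowered by changing the parameters alone or the non-seed labels alone. Neither conclusion requires the instances to have equally many features.

The original proof is also elementary, but it uses a separate argument for each part. For (a), it introduces a multiplier for each feature, differentiates the Lagrangian and solves the stationarity equations. Equation (4) displays the minimizer directly, and no constraint has to be enforced because an average of distributions is a distribution. For (b), it compares the old and new labels of an instance in three cases. We keep its observation that $K$ is affine in $\phi_x$, but the comparison is unnecessary because the new $\phi_x$ is always optimal, even when $x$ stays unlabeled. For (c), it proves a separate lemma resting on the Cauchy–Schwarz inequality. Here (c) is read off the equation already used for (b).

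Theorem 2 cannot be strengthened to global minimization over $\phi$ and $\theta$ together. To see this, note that by (1) and (3) the value after a training step is

$$K(\phi,\mu)=-\sum_{f\in F}|X_f|\,\|\mu_f\|^2. \tag{6}$$

Take $L=2$, seeds $v$ and $w$ with labels 1 and 2 respectively, and unlabeled instances $x$ and $y$, where

$$F_v=\{f_1,f_3,f_4\},\quad F_w=\{f_2,f_3,f_4\},\quad F_x=\{f_1,f_5,f_6\},\quad F_y=\{f_2,f_5,f_6\}.$$

The parameters of $f_3,\dots,f_6$ stay uniform throughout the run. DL-1 gives $x$ label 1 and $y$ label 2, and stops with $K=-8$. Giving both of them label 1 and retraining yields $K=-9$.

## 4 Extension to a Bound on the Number of Iterations

A polynomial iteration bound is given in (Haffari and Sarkar 2007) for a different algorithm, Majority-Majority, whose features carry hard labels. That argument tracks the size of a cut, which is bounded and drops in whole units. Equation (4) lets us argue in the same standard way for DL-1 itself: it gives the exact gain of a training step, and by (2) a nonzero gain cannot be very small.

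**Theorem 3** *Let $D=\max_f|X_f|$. After the first training step, at most $D|E|$ training steps change $\theta$. If $\hat y$ is a fixed function of $x$ and $\pi_x$ (for example, the smallest maximizing label), then DL-1 stops within $D|E|+2$ iterations.*

**Proof** See Appendix A.

With $m$ features per instance, this is at most $m|X|^2+2$ iterations, whatever the number of labels.

## 5 Conclusion

DL-1 is built from two averages, one at the features and one at the instances. Decomposing its objective about the first shows that the training step is optimal. Decomposing it about the second shows that the labeling step is optimal and that the objective bounds the cross entropy of the classifier. This proves the main theorem of (Haffari and Sarkar 2007) in full, and the first decomposition also leads to a polynomial bound on the number of iterations.

## References

S. Abney (2004). Understanding the Yarowsky algorithm. *Computational Linguistics* 30(3):365–395.

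A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh (2005). Clustering with Bregman divergences. *Journal of Machine Learning Research* 6:1705–1749.

G. Haffari and A. Sarkar (2007). Analysis of semi-supervised learning with the Yarowsky algorithm. In *Proceedings of UAI*. Posted in 2012 as arXiv:1206.5240.

A. Krogh and J. Vedelsby (1995). Neural network ensembles, cross validation, and active learning. In *Advances in Neural Information Processing Systems 7*, 231–238.

S. P. Lloyd (1982). Least squares quantization in PCM. *IEEE Transactions on Information Theory* 28(2):129–137.

M. Whitney and A. Sarkar (2012). Bootstrapping via graph propagation. In *Proceedings of ACL*, 620–628.

D. Yarowsky (1995). Unsupervised word sense disambiguation rivaling supervised methods. In *Proceedings of ACL*, 189–196.

## Appendix A. Convergence of DL-1

**Lemma 4** *Let $z\in\mathbb R^L$ be a nonzero vector whose coordinates sum to zero and differ from one another by integers. Then $\|z\|^2\ge 1-1/L$.*

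**Proof** The coordinates are not all equal, so the number $r$ of them that equal $z_1$ satisfies $1\le r\le L-1$. At least $r(L-r)\ge L-1$ pairs of coordinates therefore differ by 1 or more. Hence

$$L\|z\|^2=\Big(\sum_i z_i\Big)^2+\sum_{i<j}(z_i-z_j)^2\ge L-1. \qquad ∎$$

**Proof of Theorem 3** Number the iterations $t=0,1,\dots$, so that iteration $t$ starts from $\phi^{(t)}$ and computes $\theta^{(t+1)}$ and then $\phi^{(t+1)}$. Put $k_t=K(\phi^{(t)},\theta^{(t+1)})$. The squared norm of a distribution lies between $1/L$ and 1, so by (6) every $k_t$ lies in $[-|E|,-|E|/L]$. This interval has length $(1-1/L)|E|$.

For $t\ge1$, Theorem 2(b) and equation (4) give

$$k_{t-1}\ \ge\ K(\phi^{(t)},\theta^{(t)})\ =\ k_t+\sum_{f\in F}\frac{\|z_f\|^2}{|X_f|},\qquad\text{where } z_f=|X_f|\big(\theta_f^{(t)}-\theta_f^{(t+1)}\big).$$

The coordinates of $z_f$ sum to zero, and by (2) they differ from one another by integers. By Lemma 4, whenever $\theta^{(t+1)}\ne\theta^{(t)}$ we have $k_{t-1}-k_t\ge(1-1/L)/D$. The sequence $k_t$ never increases, so this happens at most $D|E|$ times.

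Now suppose that $\hat y$ is a fixed function of $x$ and $\pi_x$. If $\theta^{(t+1)}=\theta^{(t)}$, then iteration $t$ has the same predictions and the same choices $\hat y$ as iteration $t-1$. Every labeled instance keeps its label and every unlabeled instance fails the threshold test again, so the algorithm stops. A run thus consists of iteration 0, at most $D|E|$ iterations that change $\theta$, and at most one more. ∎
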